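# Sharp Memory Shrinkage and the Optimality of Gaussian Counters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jain and Tyagi showed that estimating the odds of a coin in $[a,a2^\alpha]$ within a factor $2^{\pm\delta}$, with error probability $\epsilon$, takes $\log(\alpha/\delta^2)+O(\log\log(1/\epsilon))$ bits of memory. They conjectured that Gaussian counters are the best estimators. We identify the missing term. The memory-complexity is $\log(\alpha/\delta^2)+\log(z^2/\ln 2)+o(1)$ as $\delta$ and $\delta/\alpha$ vanish, uniformly in $\epsilon<1/2$, where $z$ is the two-sided normal quantile of level $\epsilon$. We also prove the conjecture up to a factor $1+O(\delta/\alpha)$ in the number of states, for every accuracy and every $\epsilon<1/2$, and show by an example that its exact form is false. Both lower bounds come from a symmetrization that turns an arbitrary machine into a Gaussian counter. In addition, we obtain the memory shrinkage theorem with optimal tails and an optimal leading constant.**

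## I. Introduction

What does confidence cost a finite-state machine that estimates the bias of a coin? For a test between two known biases, Hellman and Cover [1] found the exact tradeoff between error probability and number of states. For estimation, the known results give orders of magnitude. Jain and Tyagi [2] proved that locating the log-odds within $\delta$, in an interval of length $\alpha$, requires $\Omega(\alpha/\delta^2)$ states. They attained error probability $\epsilon$ with about $2\log(4/\epsilon)\,\alpha/\delta^2$ states, using a *Gaussian counter*. Their lower bound does not grow as $\epsilon$ decreases. They left the dependence on $\epsilon$ open and conjectured that no counter improves on Gaussian counters.

We determine this dependence, including the constant. Let $\kappa=z^2/\ln2$, where a standard normal variable exceeds $z$ in absolute value with probability $\epsilon$. We show that the least number of states $m^*$ satisfies
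$$\frac{\kappa(\alpha-4\delta)}{\delta^2}\le m^*\le\frac{(\kappa+2\delta)(\alpha+2\delta)}{\delta^2}$$
for all $\alpha,\delta>0$ and $\epsilon<1/2$. For $\alpha=1$, $\delta=0.01$ and $\epsilon=0.05$, this places $m^*$ between $53{,}000$ and $57{,}000$. The counter in [2] has about $126{,}000$ states.

We then settle the conjecture. Every machine can be replaced by a Gaussian counter with the same guarantee and $1+O(\delta/\alpha)$ times as many states. This holds even for coarse accuracies, where the two bounds above do not meet. Some loss is unavoidable: for $\alpha/\delta=10/3$, we exhibit a counter whose error exponent exceeds that of every Gaussian counter.

Our starting point is the reduction to exponential families in [2], [3]. We replace the two-point argument of [2] by an average of the error constraints over the whole interval, with Gaussian weights. Exponential tilts of these weights are translates of one another, so the average yields a translation-invariant estimator. The step is similar in spirit to the Hunt–Stein reduction [4]. Gaussian reweighting of an exponential family also appears in [5], for a characterization problem.

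Earlier work on this model concerns mainly the mean squared error, which is $\Theta(1/m)$ for $m$ states by Samaniego [6] and Leighton and Rivest [3]. Berg, Ordentlich and Shayevitz [7] attained that order with deterministic machines, and they survey the area in [8]. Wu, Wang and Deng [9] recently studied the memory cost of confidence for Gaussian data, in a different model with a free clock and a finite horizon. We know of no published improvement of the bounds in [2].

Section II states the results. Section III proves the shrinkage theorem and the general lower bounds. Section IV constructs the estimators and gives the counterexample, and Section V lists what remains open.

## II. Formulation and main results

Logarithms are to base 2. An *$m$-state estimator* reads independent $\mathtt{Ber}(p)$ bits and updates a state in a set of size $m$ by a time-invariant randomized rule. It reports an estimate $\hat\lambda$ of $\lambda=\log(p/(1-p))$ by applying a fixed, possibly randomized, output rule to the state. As in [2], performance is measured under the Cesàro limit of the state distribution.

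### A. From machines to exponential families

We use the following consequence of the Markov chain tree theorem.

**Proposition 1** ([3]; [2, Proposition 1 and Lemma 2])**.** *For every $m$-state estimator there are weights $a_0,\dots,a_{m-1}\ge0$, not all zero, and a channel $W$ such that, for every $\lambda$, the estimate is distributed as the output of $W$ on an input $X$ with law*
$$P_\lambda(x)=\frac{a_x2^{\lambda x}}{Z(\lambda)},\qquad Z(\lambda)=\sum_{x=0}^{m-1}a_x2^{\lambda x}.\tag{1}$$
*Conversely, every family (1) with positive weights is the equilibrium law of an $m$-state probabilistic counter.*

Zero weights can be approximated by positive ones, uniformly for $\lambda$ in a compact interval. We therefore identify estimators with pairs $(a,W)$.

We call (1) a *Gaussian counter* if its support is a progression $\{0,\Delta,\dots,k\Delta\}$ and $\log a_{j\Delta}$ is a concave quadratic function of $j$. It is *dense* if $\Delta=1$. The construction in [2, eq. (14)] is the case $\Delta=(2/\delta)\log(4/\epsilon)$, with a particular quadratic.

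### B. Shrinkage and memory-complexity

Let $I$ be a closed interval of length $\alpha$, and put
$$\epsilon(m,\alpha,\delta)=\inf_{(a,W)}\ \sup_{\lambda\in I}\ \mathbb P_\lambda\big(|\hat\lambda-\lambda|\ge\delta\big).$$
Let $m^*$ be the least $m$ with $\epsilon(m,\alpha,\delta)\le\epsilon$. The memory-complexity of [2] is $C(\epsilon,\alpha,\delta)=\log m^*$. Define $m_{\rm G}\ge m^*$ in the same way, with the infimum restricted to Gaussian counters.

Multiplying $a_x$ by $2^{-cx}$ and adding $c$ to the output translates $I$ by $c$ and preserves the Gaussian class. We may thus place $I$ wherever convenient.

The first result concerns the number of states effectively in use. Following [2], let
$$u_\lambda(t)=\sup\{x:P_\lambda(X\ge x)\ge2^{-t}\},\qquad l_\lambda(t)=\inf\{x:P_\lambda(X\le x)\ge2^{-t}\}.$$

**Theorem 2** (Sharp memory shrinkage)**.** *Let $m\ge2$ and $v=(m-1)/\alpha$. For every family (1) there is a $\lambda\in I$ such that*
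$$D(P_\lambda\|P_{\lambda+s})\le vs^2/2\quad\text{for all }s\in\mathbb R,\tag{2}$$
*and, for all $t>0$ and $\delta\ge0$,*
$$\max\{u_\lambda(t),u_{\lambda+\delta}(t)\}-\min\{l_\lambda(t),l_{\lambda+\delta}(t)\}\le\sqrt{8tv}+2v\delta.\tag{3}$$

For $\delta<\sqrt{\alpha/m}$, this replaces the bound $(2t+7)\sqrt{m/\alpha}$ of [2, Theorem 3] by $(\sqrt{8t}+2)\sqrt{m/\alpha}$. The constant $\sqrt8$ is optimal, as Remark 1 shows.

Next comes our main result. Let $Q$ be the standard normal tail function. For $0<\epsilon<1/2$, set
$$z=Q^{-1}(\epsilon/2),\qquad z'=Q^{-1}(\epsilon),\qquad \kappa=\frac{z^2}{\ln2},\qquad b=4-\frac{2z'}{z}\in(2,4).$$
As $\epsilon\to0$, we have $b\to2$ and $\kappa=2\log(1/\epsilon)-\log\log(1/\epsilon)+O(1)$.

**Theorem 3** (Memory-complexity)**.** *For all $0<\epsilon<1/2$ and $\alpha,\delta>0$,*
$$1+\frac{\kappa(\alpha-b\delta)}{\delta^2}\ \le\ m^*\ \le\ \frac{(\kappa+2\delta)(\alpha+2\delta)}{\delta^2}.\tag{4}$$
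*A dense Gaussian counter with a deterministic output rule achieves the upper bound. In particular, for $\alpha\ge5\delta$ and with an absolute implied constant,*
$$C(\epsilon,\alpha,\delta)=\log\frac{\alpha}{\delta^2}+\log\kappa+O\Big(\frac\delta\alpha+\frac\delta\kappa\Big).$$

Thus (4) holds whether or not randomized outputs are allowed.

When $\delta$ is comparable to $\kappa$ or larger, the integrality of the state matters. For $h>0$, let $\gamma(y)=2^{-y^2/(2h)}$. For $c\in\mathbb R$, let $Y_c$ take values in $c+h\mathbb Z$ with probabilities proportional to $\gamma$. Define
$$e(h,\delta)=\inf_N\sup_c\mathbb P(|Y_c+N|\ge\delta),\qquad \rho=\rho(\epsilon,\delta)=\inf\{1/h:e(h,\delta)\le\epsilon\}.$$
Here $N$ ranges over real random variables independent of $Y_c$, with a law that does not depend on $c$.

**Theorem 4** (Optimality of Gaussian counters)**.** *For all $0<\epsilon<1/2$ and $\alpha,\delta>0$,*
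$$\rho\,(\alpha-4\delta)\le m^*\le m_{\rm G}\le\rho\,(\alpha+4\delta)+1,\tag{5}$$
*and $\kappa/\delta^2\le\rho\le(\kappa+2\delta)/\delta^2$. For $\alpha\ge5\delta$, uniformly in $\epsilon$ and $\delta$,*
$$m_{\rm G}/m^*=1+O(\delta/\alpha),\qquad C(\epsilon,\alpha,\delta)=\log(\alpha\rho)+O(\delta/\alpha).$$

The last result concerns intervals of bounded length relative to $\delta$. Part (a) shows that the boundary term in the lower bound (4) can be asymptotically exact. Part (b) shows that Gaussian counters need not be exactly optimal.

**Theorem 5.** *Fix $\alpha$ and $\delta$, let $\epsilon\to0$, and write $L=\log(1/\epsilon)$.*

*(a) If $\alpha/\delta\ge3$ is an integer, then $m^*\sim m_{\rm G}\sim2L(\alpha-2\delta)/\delta^2$.*

*(b) If $\alpha/\delta=10/3$, then $m^*\le(65/22+o(1))L/\delta$, whereas $m_{\rm G}\ge(3-o(1))L/\delta$. Hence $\liminf m_{\rm G}/m^*\ge66/65$.*

## III. The proofs of the shrinkage theorem and the lower bounds

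*Proof of Theorem 2.* Take $I=[0,\alpha]$ and $\psi=\log Z$, so that $\psi'(\lambda)=\mathbb E_\lambda X\in[0,m-1]$. The function $\psi(\lambda)-v\lambda^2/2$ attains its maximum over $\mathbb R$. At a maximizer $\lambda$ we have $v\lambda=\psi'(\lambda)=:\bar x$, and so $\lambda\in I$. Put
$$K(s)=\psi(\lambda+s)-\psi(\lambda)-s\bar x=\log\mathbb E_\lambda2^{s(X-\bar x)}=D(P_\lambda\|P_{\lambda+s}).$$
Then $K\ge0$, and maximality gives $K(s)\le vs^2/2$, which is (2).

For $y>0$ and $r=y/v$, Markov's inequality gives
$$P_{\lambda+s}(X\ge\bar x+vs+y)\le2^{K(s+r)-K(s)-r(vs+y)}\le2^{vs^2/2-y^2/(2v)}.$$
Using $-r$ gives the same final bound for $P_{\lambda+s}(X\le\bar x+vs-y)$. This bound is below $2^{-t}$ whenever $y>\sqrt{2tv}+v|s|$. Hence, for $0\le s\le\delta$,
$$u_{\lambda+s}(t)\le\bar x+\sqrt{2tv}+2v\delta,\qquad l_{\lambda+s}(t)\ge\bar x-\sqrt{2tv}.$$
This proves (3). □

Let $G$ have density proportional to $\gamma$, so that it is centered normal with variance $h/\ln2$. We need two facts about $Y_c$. The second is a version, for arbitrary cosets, of a tail comparison in [10].

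**Lemma 6.** *For all $c$ and $y$,*
$$\mathbb P(Y_c\ge-h/2)\ge1/2\qquad\text{and}\qquad\mathbb P(Y_c\ge y)\le\mathbb P(G\ge y-h).$$
*The same bounds hold for $-Y_c$, which has the law of $Y_{-c}$.*

*Proof.* Let $y_0$ be the point of $c+h\mathbb Z$ in $[-h/2,h/2)$. For $j\ge0$ we have $\gamma(y_0+jh)\ge\gamma(y_0-(j+1)h)$. Summing over $j$ proves the first bound.

Let $G^+\le G+h$ be $G$ rounded up to $c+h\mathbb Z$. On that coset,
$$\frac{\mathbb P(G^+=y)}{\mathbb P(Y_c=y)}\ \propto\ \int_0^h2^{ys/h-s^2/(2h)}\,ds,$$
which increases with $y$. Thus $G^+$ stochastically dominates $Y_c$, and the second bound follows. □

The next lemma is the main step. From any estimator it extracts a translation-invariant rule with the same error guarantee.

**Lemma 7** (Symmetrization)**.** *Suppose that an $m$-state estimator has error probability at most $\epsilon$ throughout an interval of length $\alpha$. Let $h>0$ and $R\ge\delta$ satisfy $(m-1)h+2R\le\alpha$. Let $\mathcal Y$ be a nonempty collection of the variables $G$ and $Y_c$, each satisfying*
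$$\mathbb P(Y\ge2\delta-R)>\epsilon\qquad\text{and}\qquad\mathbb P(Y\le R-2\delta)>\epsilon.\tag{6}$$
*Then there is a single random variable $N$, independent of these, such that $\mathbb P(|N-Y|\ge\delta)\le\epsilon$ for every $Y\in\mathcal Y$.*

*Proof.* Put $n=m-1$. After shrinking and translating the interval, assume that $I=[-R,nh+R]$. For $0\le x\le n$, define
$$\mu(x,d\tau)=a_x2^{hx^2/2}\,W(d\tau|x),\qquad\Lambda_x(\lambda)=2^{\lambda x-hx^2/2}=\frac{\gamma(\lambda-hx)}{\gamma(\lambda)}.$$
The measure $\mu$ is finite and nonzero. Let $\ell(y)=\mathbf 1\{|y|\ge\delta\}-\epsilon$. Multiplying the error constraint by $Z(\lambda)$ gives
$$\int\ell(\tau-\lambda)\Lambda_x(\lambda)\,d\mu(x,\tau)\le0\qquad\text{for all }\lambda\in I.\tag{7}$$

Fix $Y\in\mathcal Y$, with law $\nu$. Lebesgue measure and counting measure on $c+h\mathbb Z$ are both invariant under translation by $hx$. Therefore $\Lambda_x\nu$ is the law of $hx+Y$.

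We would like to integrate (7) against $\nu$, but (7) holds only on $I$. Let $g$ be the restriction of $\nu$ to $I$, with two added atoms:
$$\mathbb P(Y<-R)\ \text{ at }-R,\qquad\frac{\mathbb P(Y>R)}{\Lambda_n(nh+R)}\ \text{ at }nh+R.$$
Put $g_x=\Lambda_xg$. Since $\Lambda_x$ is nondecreasing and $\Lambda_x/\Lambda_n$ is nonincreasing, the added atoms of $g_x$ satisfy
$$\Lambda_x(-R)\,\mathbb P(Y<-R)\ge\int_{\lambda<-R}\Lambda_x\,d\nu=\mathbb P(hx+Y<-R),$$
$$\frac{\Lambda_x(nh+R)}{\Lambda_n(nh+R)}\,\mathbb P(Y>R)\ge\int_{\lambda>nh+R}\frac{\Lambda_x}{\Lambda_n}\,\Lambda_n\,d\nu=\mathbb P(hx+Y>nh+R).$$
Thus $g_x$ is the law of $hx+Y$ clipped to $I$, plus nonnegative excess masses at the two endpoints. The left excess vanishes for $x=0$, and the right excess vanishes for $x=n$.

Set $S(x,\tau)=\int\ell(\tau-\lambda)\,g_x(d\lambda)$. Integrating (7) against $g$ gives
$$\int S\,d\mu\le0.\tag{8}$$
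Call $(x,\tau)$ *inner* if $-R+\delta\le\tau\le nh+R-\delta$. For an inner pair, $\ell(\tau-\lambda)=1-\epsilon>0$ whenever $\lambda$ is an endpoint of $I$ or lies outside $I$. Clipping therefore leaves the integral unchanged, and the excess masses can only increase it. Hence
$$S(x,\tau)\ge\mathbb P(|\tau-hx-Y|\ge\delta)-\epsilon.\tag{9}$$

We claim that $S>0$ for all other pairs. If $\tau<-R+\delta$, then $|\tau-\lambda|\ge\delta$ throughout $A=[2\delta-R,nh+R]$. The set $A$ excludes the left endpoint of $I$, and it contains the right endpoint because $R\ge\delta$. Using the monotonicity of $\Lambda_x$, then the absence of left excess in $g_0$, and then (6), we obtain
$$\frac{g_x(A)}{g_x(I)}\ge\frac{g_0(A)}{g_0(I)}\ge\mathbb P(Y\ge2\delta-R)>\epsilon.$$
So $S(x,\tau)>0$. If $\tau>nh+R-\delta$, take $A=[-R,nh+R-2\delta]$ and compare $g_x$ with $g_n$. The same reasoning gives $g_x(A)/g_x(I)\ge\mathbb P(Y\le R-2\delta)>\epsilon$, which proves the claim.

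By (8) and the claim, the inner pairs have positive $\mu$-mass, and the integral of $S$ over them is at most zero. Let $N$ have the law of $\tau-hx$ under the normalized restriction of $\mu$ to the inner pairs. This law does not depend on $Y$. Integrating (9) completes the proof. □

*Proof of the lower bound in Theorem 3.* Suppose that an estimator has error at most $\epsilon$ and that $m-1<\kappa(\alpha-b\delta)/\delta^2$. Take $R=b\delta/2$. Choose $h>\delta^2/\kappa$ with $(m-1)h+2R\le\alpha$. The standard deviation $\sigma$ of $G$ then exceeds $\delta/z$.

Since $2\delta-R=\delta z'/z<\sigma z'$, the variable $G$ satisfies (6). Among intervals of length $2\delta$, the centered one has the largest probability under $G$. So Lemma 7 gives
$$\epsilon\ge\mathbb P(|N-G|\ge\delta)\ge2Q(\delta/\sigma)>2Q(z)=\epsilon,$$
a contradiction.

The infimum defining $\epsilon(m,\alpha,\delta)$ need not be attained. We therefore apply this conclusion at levels $\epsilon'\downarrow\epsilon$ and use the continuity of $\kappa$ and $b$. □

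*Proof of the lower bound in Theorem 4.* We may assume that $\alpha>4\delta$. Take $h=(\alpha-4\delta)/m^*$ and $R=2\delta+h/2$, so that $(m^*-1)h+2R=\alpha$.

For each $\epsilon'\in(\epsilon,1/2)$, some $m^*$-state estimator has error at most $\epsilon'$. By Lemma 6, every $Y_c$ satisfies (6) at level $\epsilon'$. Since $-Y_c$ has the law of $Y_{-c}$, Lemma 7 gives $e(h,\delta)\le\epsilon'$. Thus $e(h,\delta)\le\epsilon$, and $\rho\le1/h=m^*/(\alpha-4\delta)$. □

## IV. Optimal estimators

### A. Dense Gaussian counters

**Lemma 8.** *Suppose that $|N|\le B$ and $\mathbb P(|Y_c+N|\ge\delta)\le\epsilon<1$ for all $c$. Then a dense Gaussian counter with fewer than $(\alpha+2\delta+2B)/h$ states has error at most $\epsilon$ throughout $I$. Its output rule is deterministic if $N=0$.*

*Proof.* First use all integers as states, with weights $a_x=2^{-hx^2/2}$ and output $hX+N$. Then $P_\lambda(x)\propto\gamma(hx-\lambda)$, so $hX-\lambda$ has the law of $Y_{-\lambda}$. The error is thus at most $\epsilon$.

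A state $x$ with $hx$ outside the open $(\delta+B)$-neighborhood of $I$ errs with probability one for every $\lambda\in I$. Deleting all such states leaves a nonempty set and cannot increase the error. Position $I$ so that the neighborhood has left endpoint $-h$. The remaining states are then $0,\dots,m-1$, with $mh<\alpha+2\delta+2B$. □

*Proof of the upper bound in Theorem 3.* Let $h\in(0,\delta)$ solve $(\delta-h)^2=\kappa h$. By Lemma 6, for every $c$,
$$\mathbb P(|Y_c|\ge\delta)\le2Q\big((\delta-h)\sqrt{(\ln2)/h}\big)=\epsilon.$$
Also $\delta^2/h=\kappa+2\delta-h\le\kappa+2\delta$. Apply Lemma 8 with $N=0$ and $B=0$. Taking logarithms in (4) gives the expansion of $C$. □

*Completion of the proof of Theorem 4.* The preceding proof shows that $\rho\le(\kappa+2\delta)/\delta^2$.

Now take any $h$ with $e(h,\delta)\le\epsilon$, and any $\epsilon'\in(\epsilon,1/2)$. Choose $N$ with $\mathbb P(|Y_c+N|\ge\delta)\le\epsilon'$ for all $c$. By Lemma 6, a value of $N$ with $|N|>\delta+h/2$ has conditional error at least $1/2$ for every $c$. So the event $|N|\le\delta+h/2$ has positive probability, and conditioning on it keeps all the errors at most $\epsilon'$.

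Lemma 8 now gives a Gaussian counter with fewer than $(\alpha+4\delta)/h+1$ states, and the number of states does not depend on $\epsilon'$. Letting $\epsilon'\downarrow\epsilon$ and optimizing over $h$ proves (5). Comparing (4) and (5) as $\alpha\to\infty$ gives $\rho\ge\kappa/\delta^2$.

Finally, $I$ contains more than $\alpha/(2\delta)$ points spaced $2\delta$ apart. Their sets of successful outputs are disjoint, so each state contributes at most $1$ to the sum of their success probabilities. Hence $m^*>\alpha/(4\delta)$. The additive $1$ in (5) is therefore $O(\delta/\alpha)\,m^*$, and the last two assertions follow. □

### B. Intervals of bounded length

*Proof of Theorem 5(a).* The lower bound follows from (4), because $b\to2$ and $\kappa\sim2L$.

For the upper bound we trim the counter of [2]. Let $k=\alpha/\delta-2$ and $I=[-\delta,(k+1)\delta]$, and fix $\eta\in(0,\delta/2)$. Use weights $a_{j\Delta}=2^{-\Delta\delta j^2/2}$ for $0\le j\le k$. State $j\Delta$ outputs $j\delta$, except that the first and last states output $-\eta$ and $k\delta+\eta$.

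State $j\Delta$ can err only if $j<k$ and $\lambda\ge(j+1)\delta-\eta$, or if $j>0$ and $\lambda\le(j-1)\delta+\eta$. In the first case,
$$\frac{P_\lambda(j\Delta)}{P_\lambda((j+1)\Delta)}=2^{-\Delta(\lambda-(j+1/2)\delta)}\le2^{-\Delta(\delta/2-\eta)}.$$
The second case is symmetric. So $k\Delta+1$ states give error at most $(k+1)2^{-\Delta(\delta/2-\eta)}$. Choose the least $\Delta$ making this at most $\epsilon$, and let $\epsilon\to0$ and then $\eta\to0$. □

*Proof of Theorem 5(b).* Write $y=\lambda/\delta$, so that the required accuracy is $1$ and $y$ ranges over an interval of length $10/3$.

*An unevenly spaced counter.* Let $y\in[0,10/3]$. Use the support $\{0,2\Delta,5\Delta\}$, with probabilities proportional to $2^{\Delta\delta f_j(y)}$, where
$$f_0=0,\qquad f_1=2y-\tfrac{34}{13},\qquad f_2=5y-\tfrac{108}{13}.$$
For small $\eta>0$, let the three states estimate $y$ by $1-\eta$, $19/13$ and $7/3+\eta$. The table lists every way in which a state can err.

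| State | Errs when | Consequence |
|---|---|---|
| $0$ | $y\ge2-\eta$ | $f_2-f_0\ge22/13-5\eta$ |
| $2\Delta$ | $y\le6/13$ | $f_0-f_1\ge22/13$ |
| $2\Delta$ | $y\ge32/13$ | $f_2-f_1\ge22/13$ |
| $5\Delta$ | $y\le4/3+\eta$ | $f_1-f_2\ge22/13-3\eta$ |

The error is at most $3\cdot2^{-\Delta\delta(22/13-5\eta)}$, with $5\Delta+1$ states. This gives $m^*\le(65/22+o(1))L/\delta$.

*A lower bound for Gaussian counters.* Consider an $m$-state Gaussian counter with support $\{0,\Delta,\dots,k\Delta\}$ and error at most $\epsilon$. We claim that
$$m-1\ge3L'/\delta,\qquad\text{where }L'=\log\frac1{2m\epsilon}.\tag{10}$$
Applied at level $2\epsilon$ with $m=m_{\rm G}$, this gives $m_{\rm G}\ge(3-o(1))L/\delta$.

Suppose that (10) fails. Then $w:=L'/(\Delta\delta)>k/3$. After translating $y$, the probability of state $i\Delta$ is proportional to $2^{\Delta\delta(iy-si^2/2)}$ for some $s\ge0$. Denote the range of $y$ by $H=[c,c+10/3]$. Define
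$$\phi(0)=\infty,\qquad\phi(i)=\min_{1\le j\le i}\Big(\frac{js}2+\frac wj\Big),\qquad(A_i,B_i)=\big(is-\phi(i),\ is+\phi(k-i)\big),$$
where $j$ runs over integers.

For $y\in(A_i,B_i)$, every state is less than $2^{L'}$ times as likely as $i\Delta$, so $i\Delta$ has probability greater than $2\epsilon$. Given two points at distance at least $2$, the output of this state errs with probability at least $1/2$ at one of them. Hence
$$(A_i,B_i)\cap H\ \text{ has length at most }2\ \text{ for every }i.\tag{11}$$

Let $i_0$ be the largest index with $A_{i_0}\le c$; it exists because $A_0=-\infty$. By (11), $B_{i_0}\le c+2$. Let $i_1$ be the smallest index above $i_0$ with $B_{i_1}\ge c+10/3$; it exists because $B_k=\infty$. By (11), $A_{i_1}\ge c+4/3$. Put $d=i_1-i_0\le k$. Since $\phi$ is nonincreasing,
$$2\phi(k)\le\phi(k-i_0)+\phi(i_1)\le ds+2/3.$$
If $j$ attains the minimum in $\phi(k)$, this yields
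$$(d-j)s>\frac{2(k-j)}{3j}\ge0.\tag{12}$$
In particular $s>0$ and $1\le j<d$.

For $i_0<i<i_1$, the interval $(A_i,B_i)$ lies inside $H$, so $\phi(i)+\phi(k-i)\le2$. Apply this at $i=i_0+1$ if $i_0\le k-i_1$, and at $i=i_1-1$ otherwise. The two minimizers are positive integers $r,q$, which can be labeled so that $r+q\le k$ and $2(r-1)\le k-d$. They satisfy $(r+q)s/2+w(1/r+1/q)\le2$. Since $w>k/3$,
$$0<s<\frac4{r+q}-\frac{2k}{3rq}.\tag{13}$$

Suppose that $r=1$. By (12), $s>2/(3j)\ge2/(3(k-1))$. Then (13) gives
$$\frac6{1+q}>\frac kq+\frac1{k-1}\ge\frac{q+2}q,$$
because the middle expression is nondecreasing in $k\ge q+1$. This says that $(q-1)(q-2)<0$, which no integer satisfies.

Suppose that $r\ge2$. By (13), $k<6r$. Hence $k-d\ge r>k/6$, and so $d<8k/9$. It follows that
$$k(k-j)-\tfrac94j(d-j)\ge(k-\tfrac32j)^2\ge0,$$
so (12) gives $ks>3/2$. On the other hand, put $\xi=k/(r+q)$ and use $rq\le(r+q)^2/4$ in (13). We get $ks<4\xi-\frac83\xi^2\le3/2$.

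Both cases are impossible, which proves (10). □

## V. Discussion

Theorems 3 and 4 determine the memory-complexity to within $o(1)$ bits whenever $\alpha/\delta\to\infty$. The answer is explicit when $\delta/\kappa\to0$. When $\delta$ is comparable to $\kappa$, it is expressed through the variational quantity $\rho$, for which we have no closed form. The matching counter in that regime uses a randomized output.

We have not determined the exact boundary term at fixed $\epsilon$, or the error exponent when $\alpha/\delta$ is not an integer. Theorem 5(b) shows that the latter problem requires counters outside the Gaussian class. Our counters also use randomized transitions, and it would be interesting to know the constant that replaces $\kappa$ for the deterministic machines of [7].
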